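# Generic Convergence of the Regularized Interior Proximal Alternating Direction Method for Every Compatible Proximal Pair

Claude

*Autonomous unpublished manuscript*

**Abstract** Alvarez, López and Ruiz proved that their inexact interior proximal alternating direction method converges to a saddle point, if one exists, when the compatible proximal pair satisfies three boundary conditions. These conditions exclude the usual entropies. We remove all three and prove that the multipliers converge if a saddle point exists and a localized dual function has quadratic growth. For arbitrary closed convex objectives and any compatible pair, this growth holds for almost every right-hand side admitting a saddle point. If the linear part of the cost is generic too, the whole primal-dual sequence converges. On polyhedral domains the multipliers converge without a growth condition. These results allow a dual relaxation factor in $(0,(1+\sqrt5)/2)$. The exponent two is sharp: we construct a problem with dual growth of every order above two, and a Legendre kernel, for which the exact method has limit points that are not saddle points.

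**Keywords** Alternating direction methods · Proximal distances · Lagrange multipliers · Quadratic growth · Generic convergence

**Mathematics Subject Classification** 49M27 · 90C25 · 90C31

## 1 Introduction

This paper concerns the separable convex problem

$$(P)\qquad \min_{x,z}\{f(x)+g(z)\mid Ax+Bz=b,\ x\in\overline C\}.$$

The functions $f$ on $\mathbb R^n$ and $g$ on $\mathbb R^m$ are proper, closed and convex, $b\in\mathbb R^p$, and $C\subset\mathbb R^n$ is nonempty, open and convex. The *regularized interior proximal alternating direction method* (RIPADM) of Alvarez, López and Ruiz (2015) is the case $\theta=1$ of the scheme

$$\begin{aligned}
x^{k}&\approx\operatorname{argmin}_{x\in\overline C}\ f(x)+\langle y^{k-1},Ax\rangle+\tfrac\lambda2\|Ax+Bz^{k-1}-b\|^2+\tfrac1{2\lambda}d(x,x^{k-1}),\\
z^{k}&\approx\operatorname{argmin}_{z}\ g(z)+\langle y^{k-1},Bz\rangle+\tfrac\lambda2\|Ax^{k}+Bz-b\|^2+\tfrac1{2\lambda}\|z-z^{k-1}\|^2,\\
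y^{k}&=y^{k-1}+\theta\lambda(Ax^{k}+Bz^{k}-b).
\end{aligned}$$

Here $d$ is a proximal distance that keeps $x^k$ in $C$. The aim is to approach a saddle point, on $\overline C\times\mathbb R^m\times\mathbb R^p$, of the Lagrangian

$$\ell(x,z,y)=f(x)+g(z)+\langle y,Ax+Bz-b\rangle .$$

The alternating direction method goes back to Gabay and Mercier (1976). Eckstein (1994) added quadratic proximal terms, and relaxation factors $\theta<(1+\sqrt5)/2$ are treated by Glowinski (1984) and Xu (2007). Yuan and Li (2011) and Li et al. (2013) used logarithmic-quadratic terms on the orthant.

Alvarez et al. work with a general *compatible pair* $(d,H)$, in the spirit of Auslender and Teboulle (2006). Their Theorem 1 gives optimality of primal limit points under a boundary condition $(B_1)$ on $H$. It gives convergence to a saddle point under two further conditions, $(B_2)$ and $(B_3)$. Both are restrictive. The Kullback–Leibler distance violates $(B_2)$. For a Legendre kernel that is continuous on a compact domain, Pauwels (2023) proved that $(B_3)$ holds only if the domain is a polytope.

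Recent convergence theorems for related methods use interiority or special structure. Laude (2026, Theorem 3.14) proves convergence of Bregman proximal iterates when a solution lies in the interior of the domain of the kernel, and obtains ergodic and subsequential results when interiority is relaxed. Orabona (2026) allows boundary saddle points for optimistic multiplicative weights, that is, for the entropy on products of simplices. Chen et al. (2026) treat primal Bregman methods with separable kernels and subanalytic objectives.

Our results hold for every compatible pair, with summable errors and $0<\theta<(1+\sqrt5)/2$. They assume that $\operatorname{dom}f\cap C\ne\emptyset$ and that a saddle point exists.

- The multipliers converge, and all limit points are saddle points, if a localized dual function has quadratic growth or if $\overline C$ is a polyhedron (Theorem 1). None of $(B_1)$–$(B_3)$ is needed. The same theorem recovers full convergence with a weaker form of $(B_2)$, so it contains the theorem of Alvarez et al.
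- The growth condition holds for almost every $b$. For almost every $b$ and linear perturbation of the cost, the whole sequence converges (Theorem 2). No smoothness, subanalyticity or interiority of solutions is required.

Theorem 3 shows that the exponent two cannot be increased and that the exceptional set can be nonempty. We know of no earlier result of either kind for general proximal distances on curved domains.

The usual proof passes to the limit in the one-step inequality, which requires control of $H$ at the boundary. We instead estimate the mean square of the dual error by a discrete version of the virial identity of mechanics. We then show that this mean square controls the last iterate.

Several ingredients are borrowed. The energy estimate combines that of Alvarez et al. with the classical treatment of $\theta$. The arguments identifying limits follow Opial (1967) and Passty (1979). Testing an inequality at an earlier iterate is a device from subgradient methods; see Shamir and Zhang (2013). The use of Alexandrov's theorem to obtain generic quadratic growth appears in Bolte et al. (2009, Proposition 8).

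**Outline of the paper.** Section 2 describes the distances and the inexact algorithm. Section 3 proves the convergence theorems, and section 4 constructs the counterexample. Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Generalized proximal distances

**Definition 1** (Auslender and Teboulle, 2006) A function $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ is a *proximal distance* for $C$ if, for each $v\in C$:

- $d(\cdot,v)$ is proper, closed, convex, level bounded, and continuously differentiable on $C$;
- $\operatorname{dom}d(\cdot,v)\subset\overline C$, $\operatorname{dom}\partial_1d(\cdot,v)=C$ and $d(v,v)=0$.

The subscript 1 refers to differentiation in the first variable.

### 2.2 The inexact RIPADM algorithm

We write

$$w=(x,z),\quad F(w)=f(x)+g(z),\quad r(w)=Ax+Bz-b,\quad \mathcal W=(\overline C\cap\operatorname{dom}f)\times\operatorname{dom}g .$$

Fix $\lambda>0$ and $0<\theta<(1+\sqrt5)/2$. A *RIPADM sequence* is any sequence $(w^k,y^k)=(x^k,z^k,y^k)$, $k\ge0$, in $C\times\mathbb R^m\times\mathbb R^p$ that satisfies the following relations for $k\geq1$, with $r^k=r(w^k)$ and $\Delta z^k=z^k-z^{k-1}$.

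**Step 1.**
$$e_x^k\in\partial f(x^k)+A^t[y^{k-1}+\lambda(Ax^k+Bz^{k-1}-b)]+\tfrac1{2\lambda}\nabla_1d(x^k,x^{k-1}).\tag{1}$$

**Step 2.**
$$e_z^k\in\partial g(z^k)+B^t[y^{k-1}+\lambda r^k]+\tfrac1\lambda\Delta z^k.\tag{2}$$

**Step 3.**
$$y^k=y^{k-1}+\theta\lambda r^k.\tag{3}$$

The errors $e^k=(e_x^k,e_z^k)$ obey the criterion of Alvarez et al.:

$$\sum_k\big(\|e^k\|+\|e_x^k\|\|x^k\|+\|e_z^k\|\|z^k\|\big)<\infty.\tag{4}$$

### 2.3 Compatible proximal pairs $(d,H)$ and examples

**Definition 2** A proximal distance $d$ and a function $H:\overline C\times C\to[0,\infty)$ form a *compatible pair* if, for all $u,v\in C$ and $x\in\overline C$, we have $H(v,v)=0$, the function $H(x,\cdot)$ is level bounded on $C$, and

$$\langle x-u,\nabla_1d(u,v)\rangle\le H(x,v)-H(x,u).\tag{5}$$

Alvarez et al. also subtract a term $\kappa H(u,v)$, with $\kappa>0$, on the right of (5). We do not need it. Their boundary conditions are as follows.

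- $(B_1)$ If $H(u^k,v^k)\to0$ and one of the sequences $\{u^k\}\subset\overline C$, $\{v^k\}\subset C$ converges, then the other has the same limit.
- $(B_2)$ $H$ has a continuous real-valued extension to $\overline C\times\overline C$.
- $(B_3)$ If $u^k\in C$ and $u^k\to u$, then $H(u,u^k)\to0$.

We also use a weakening of $(B_2)$.

- $(B_2')$ For each $v\in C$, the function $H(\cdot,v)$ is continuous on $\overline C$.

Let $D_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle$. The choice $d=H=D_h$ gives a compatible pair for each of the following kernels.

- The entropy $\sum x_i\log x_i$ on the orthant satisfies $(B_1)$, $(B_2')$ and $(B_3)$, but not $(B_2)$. For $(B_1)$, see Solodov and Svaiter (2000, Theorem 2.4).
- The kernel $-\sqrt{1-\|x\|^2}$ on the unit disc violates $(B_3)$ (Pauwels, 2023).
- The matrix entropy $\operatorname{tr}(X\log X)$ on the semidefinite cone, used by Doljansky and Teboulle (1998), violates $(B_3)$. Indeed, take $X=\operatorname{diag}(1,0)$, and obtain $X_k$ by conjugating $\operatorname{diag}(1,e^{-k^2})$ with the rotation of angle $1/k$. Then $X_k\to X$ and $D_h(X,X_k)\to1$.

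We call $W\subset\mathcal W$ *$H$-bounded* if it is bounded and $\sup_{(x,z)\in W}H(x,v)<\infty$ for some $v\in C$. By (5), the supremum is then finite for every $v\in C$. Under $(B_2')$, all bounded subsets of $\mathcal W$ are $H$-bounded.

## 3 Full convergence of the inexact RIPADM

**Assumption A** We have $\operatorname{dom}f\cap C\neq\emptyset$, and $\ell$ has a saddle point on $\overline C\times\mathbb R^m\times\mathbb R^p$.

Let $F^*$ be the optimal value, $S$ the solution set, and $q(y)=\inf_{w\in\mathcal W}\ell(w,y)$ the dual function. Under Assumption A the saddle points form the set $S\times\mathcal Y$, where $\mathcal Y=\{y\mid q(y)\ge F^*\}$. Let $P$ be the orthogonal projector onto $(\mathcal Y-\mathcal Y)^\perp$. Then $\operatorname{dist}(y,\operatorname{aff}\mathcal Y)=\|P(y-y^*)\|$ for every $y^*\in\mathcal Y$.

**Assumption Q** For each $y^*\in\mathcal Y$ there are an $H$-bounded set $W$ and $\mu>0$ such that

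$$\inf_{w\in W}\ell(w,y)\le F^*-\mu\operatorname{dist}(y,\operatorname{aff}\mathcal Y)^2\quad\text{for all }y\text{ near }y^*.$$

Our convergence results are the next two theorems.

**Theorem 1** *Let $(d,H)$ be a compatible pair, let Assumption A hold, and let $\{(w^k,y^k)\}$ be a RIPADM sequence.*

*(i) The sequence is bounded, $r^k\to0$, $F(w^k)\to F^*$, and every limit point of $\{w^k\}$ solves $(P)$. The means $\frac1N\sum_{k=1}^Ny^k$ converge to some $y^\infty\in\mathcal Y$.*

*(ii) If Assumption Q holds, or if $\overline C$ is a polyhedron, then $y^k\to y^\infty$. Hence all limit points of $\{(w^k,y^k)\}$ are saddle points, and the whole sequence converges if $(P)$ has a unique solution.*

*(iii) If $(B_1)$, $(B_2')$ and $(B_3)$ hold, the whole sequence converges to a saddle point.*

For $c\in\mathbb R^{n+m}$, let $(P_{b,c})$ be problem $(P)$ with right-hand side $b$ and objective $F+\langle c,\cdot\rangle$.

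**Theorem 2** *Fix $f,g,A,B,C$ and a compatible pair $(d,H)$.*

*(i) For every $b$ outside a Lebesgue null subset of $\mathbb R^p$, Assumption A implies Assumption Q and uniqueness of the multiplier. Thus $y^k$ converges to that multiplier along every RIPADM sequence.*

*(ii) For every $(b,c)$ outside a Lebesgue null subset of $\mathbb R^p\times\mathbb R^{n+m}$, if $(P_{b,c})$ satisfies Assumption A, then every RIPADM sequence for it converges to its unique saddle point.*

*The null sets do not depend on $\lambda$, $\theta$, the starting point or the errors.*

**Remark 1** Suppose that $S$ is bounded and $(B_2')$ holds. Then Assumption Q follows from the same inequality for $q$, and in particular from the usual quadratic growth of the dual problem.

To see this, suppose $q(y^*+u)\le F^*-\mu\|Pu\|^2$ for $\|u\|\le\rho$. For $a$ in the range of $P$, the minimax theorem gives

$$\inf_{w\in\mathcal W}\{\ell(w,y^*)-F^*+\rho\|r(w)-a\|\}=\max_{\|u\|\le\rho}\{q(y^*+u)-F^*-\langle u,a\rangle\}\le\frac{\|a\|^2}{4\mu}.$$

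Given $y$ near $y^*$, take $a=-\mu P(y-y^*)$. Choose $w$ at which the function on the left is at most $\|a\|^2/(2\mu)$, with $w\in S$ if $a=0$. Then $\ell(w,y)\le F^*-\frac\mu2\|P(y-y^*)\|^2$. Moreover, $w$ lies in the set $\{w\in\mathcal W\mid\ell(w,y^*)-F^*+\rho\|r(w)\|\le1\}$. This set is bounded, since it is a level set of a closed convex function whose set of minimizers is $S$.

The proof of Theorem 1 starts with a one-step inequality and the resulting energy estimate. We then study the averaged multipliers, and finally pass from averages to the multipliers themselves. The general hypotheses of Theorem 1 are in force until its proof is complete. Put

$$\hat y^k=y^{k-1}+\lambda(r^k-B\Delta z^k),\qquad M=\lambda^{-1}I+\lambda B^tB,\qquad\|z\|_M^2=\langle Mz,z\rangle,$$

$$\begin{aligned}\Lambda_k(w)&=\tfrac1{2\lambda}\langle\nabla_1d(x^k,x^{k-1}),x-x^k\rangle+\langle M\Delta z^k,z-z^k\rangle,\\ V_k(w)&=\tfrac1{2\lambda}H(x,x^k)+\tfrac12\|z-z^k\|_M^2 .\end{aligned}$$

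The function $\Lambda_k$ is affine, $V_k\ge0$, and $V_k(w^k)=0$. Given $y^*\in\mathcal Y$, put

$$\Gamma(w)=\ell(w,y^*)-F^*,\qquad K_k=\frac{\|y^k-y^*\|^2}{2\theta\lambda},\qquad Y_N=\sum_{k=1}^N(\hat y^k-y^*).$$

Then $\Gamma\geq0$ on $\mathcal W$, and $w^k\in\mathcal W$ for $k\ge1$.

**Lemma 1** *Let $k\ge1$. For $w\in\overline C\times\mathbb R^m$,*

$$\Lambda_k(w)\le V_{k-1}(w)-V_k(w)-\tfrac12\|\Delta z^k\|_M^2.\tag{6}$$

*For $w\in\mathcal W$,*

$$\begin{aligned}&\Gamma(w^k)+K_k-K_{k-1}+\lambda(1-\tfrac\theta2)\|r^k\|^2-\langle\hat y^k-y^*,r(w)\rangle\\&\qquad\le\Gamma(w)+\Lambda_k(w)+\lambda\langle r^k,B\Delta z^k\rangle+\langle e^k,w^k-w\rangle .\end{aligned}\tag{7}$$

*Proof.* Inequality (6) follows from (5) by expanding the squares. By (1) and (2),

$$e_x^k-A^t\hat y^k-\tfrac1{2\lambda}\nabla_1d(x^k,x^{k-1})\in\partial f(x^k),\qquad e_z^k-B^t\hat y^k-M\Delta z^k\in\partial g(z^k).$$

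The sum of the two subgradient inequalities is

$$\Gamma(w^k)-\Gamma(w)+\langle\hat y^k-y^*,r^k-r(w)\rangle\le\Lambda_k(w)+\langle e^k,w^k-w\rangle .$$

By (3),
$$\langle\hat y^k-y^*,r^k\rangle=K_k-K_{k-1}+\lambda(1-\tfrac\theta2)\|r^k\|^2-\lambda\langle r^k,B\Delta z^k\rangle,$$
and (7) follows. □

**Proposition 1** *For every saddle point $(w^*,y^*)$, the sequence $E_k(w^*,y^*)=V_k(w^*)+K_k$ converges, and*

$$\sum_{k\ge1}\big(\Gamma(w^k)+\|r^k\|^2+\|\Delta z^k\|^2\big)<\infty .$$

*The sequence $\{(w^k,y^k)\}$ is bounded.*

*Proof.* Let $k\ge2$. Apply the monotonicity of $\partial g$ to (2) at steps $k$ and $k-1$:

$$\begin{aligned}\lambda\langle r^k,B\Delta z^k\rangle&\le\lambda(1-\theta)\langle r^{k-1},B\Delta z^k\rangle-\tfrac1\lambda\langle\Delta z^k-\Delta z^{k-1},\Delta z^k\rangle+\langle e_z^k-e_z^{k-1},\Delta z^k\rangle\\
&\le\tfrac\lambda2(1-\theta)^2\|r^{k-1}\|^2+\tfrac\lambda2\|B\Delta z^k\|^2+\tfrac1{2\lambda}\|\Delta z^{k-1}\|^2\\&\qquad-\tfrac1{4\lambda}\|\Delta z^k\|^2+\lambda\|e_z^k-e_z^{k-1}\|^2 .\end{aligned}$$

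Set $\widetilde E_k=E_k+\frac\lambda2(1-\theta)^2\|r^k\|^2+\frac1{2\lambda}\|\Delta z^k\|^2$. Inserting this bound and (6) into (7), with $w=w^*$, gives

$$\begin{aligned}&\widetilde E_k+\Gamma(w^k)+\tfrac\lambda2(1+\theta-\theta^2)\|r^k\|^2+\tfrac1{4\lambda}\|\Delta z^k\|^2\\&\qquad\le\widetilde E_{k-1}+|\langle e^k,w^k-w^*\rangle|+\lambda\|e_z^k-e_z^{k-1}\|^2 .\end{aligned}$$

Here $1+\theta-\theta^2>0$, and the last two terms are summable by (4). Hence the nonnegative sequence $\widetilde E_k$ converges and the stated series is finite. Therefore $E_k$ converges as well. Boundedness follows from the level boundedness of $H(x^*,\cdot)$. □

The numbers $\beta_k=\lambda\|r^k\|\|B\Delta z^k\|+|\langle e^k,w^k\rangle|+\|e^k\|$ are thus summable. By (7),

$$-\langle\hat y^k-y^*,r(w)\rangle\le\Gamma(w)+\Lambda_k(w)+K_{k-1}-K_k+\beta_k(1+\|w\|),\qquad w\in\mathcal W.\tag{8}$$

Proposition 1 also gives $\hat y^k-y^{k-1}\to0$ and $y^k-y^{k-1}\to0$.

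**Proposition 2** *The means $\bar y^N=\frac1N\sum_{k=1}^N\hat y^k$ converge to some $y^\infty\in\mathcal Y$, and $(I-P)(y^k-y^\infty)\to0$. Under Assumption Q, $\|P(\bar y^N-y^\infty)\|=O(N^{-1/2})$.*

*Proof.* Summing (8) and using (6), we find for $w\in\mathcal W$ that

$$\ell(w,\bar y^N)\ge F^*-\frac1N\Big(V_0(w)+K_0+(1+\|w\|)\sum_k\beta_k\Big).\tag{9}$$

So every limit point of the bounded sequence $\{\bar y^N\}$ belongs to $\mathcal Y$.

For $y',y''\in\mathcal Y$, the difference $E_k(w^*,y')-E_k(w^*,y'')$ converges. Hence $\langle y^k,y'-y''\rangle$ converges, and so does $(I-P)y^k$. All limit points of $\{\bar y^N\}$ therefore have the same image under $I-P$, namely $\lim(I-P)y^k$. They also have the same image under $P$, which is constant on $\mathcal Y$. This proves the first two assertions.

Under Assumption Q, take the set $W$ associated with $y^\infty$. The parenthesis in (9) is bounded on $W$. Taking the infimum over $W$ gives $\mu\|P(\bar y^N-y^\infty)\|^2=O(1/N)$. □

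From now on we take $y^*=y^\infty$, so that $Y_N=o(N)$. Put $\eta^k=y^k-y^\infty$, $\varrho=1+\sup_k\|w^k\|$ and

$$\Phi_k=\Lambda_k+K_{k-1}-K_k+\varrho\beta_k,\qquad\Phi_{i,N}=\sum_{k=i+1}^N\Phi_k,\qquad\delta_i=\varrho\sum_{k>i}\beta_k .$$

Inequalities (8) and (6) give, for $0\le i\le N$,

$$-\langle Y_N-Y_i,r(w)\rangle\le(N-i)\Gamma(w)+\Phi_{i,N}(w)\qquad(w\in\mathcal W,\ 1+\|w\|\le\varrho),\tag{10}$$

$$\Phi_{i,N}(w)\le V_i(w)+K_i-K_N+\delta_i\qquad(w\in\overline C\times\mathbb R^m).\tag{11}$$

The next lemma replaces the boundary conditions on $H$.

**Lemma 2** *For $\Pi=I$ and for $\Pi=P$,*

$$\frac1N\sum_{k=1}^N\|\Pi\eta^k\|^2=-\frac{\theta\lambda}N\sum_{k=1}^N\langle\Pi Y_k,r^k\rangle+o(1).\tag{12}$$

*Moreover,*

$$\limsup_N\|\eta^N\|^2\le3\limsup_N\frac1N\sum_{k=1}^N\|\eta^k\|^2.\tag{13}$$

*Proof.* Since $\theta\lambda r^k=\eta^k-\eta^{k-1}$ and $Y_0=0$, summation by parts yields

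$$\theta\lambda\sum_{k=1}^N\langle\Pi Y_k,r^k\rangle=\langle\Pi Y_N,\eta^N\rangle-\sum_{k=1}^N\langle\Pi(\hat y^k-y^\infty),\eta^{k-1}\rangle .$$

The first term on the right is $o(N)$. The $k$th term of the last sum is $\|\Pi\eta^k\|^2+o(1)$. This proves (12).

Next use (10) and (11) with $w=w^i$, where $1\le i\le N$. Since $V_i(w^i)=0$,

$$K_N\le K_i+\langle Y_N,r^i\rangle-\langle Y_i,r^i\rangle+N\Gamma(w^i)+\delta_i .$$

Fix $i_0$, sum over $i_0<i\le N$, and divide by $N$. The terms $\langle Y_N,r^i\rangle$ contribute $\langle Y_N,y^N-y^{i_0}\rangle/(\theta\lambda N)=o(1)$. By (12), the terms $-\langle Y_i,r^i\rangle$ contribute $\frac2N\sum_{i=1}^NK_i+o(1)$. Thus

$$\limsup_NK_N\le3\limsup_N\frac1N\sum_{i=1}^NK_i+\sum_{i>i_0}\Gamma(w^i)+\delta_{i_0}.$$

Letting $i_0\to\infty$ gives (13). □

**Lemma 3** *If $\limsup_{i}\limsup_{N}\Phi_{i,N}(w^N)\le0$, then $y^k\to y^\infty$.*

*Proof.* Take $w=w^N$ in (10). For fixed $i$ we have $\langle Y_i,r^N\rangle\to0$, so the hypothesis gives

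$$\limsup_N\big(-\langle Y_N,r^N\rangle-N\Gamma(w^N)\big)\le0 .$$

Since $\sum\Gamma(w^k)<\infty$, Kronecker's lemma gives $\frac1N\sum_{k\le N}k\Gamma(w^k)\to0$. By (12), $\frac1N\sum_{k\le N}\|\eta^k\|^2\to0$. Now apply (13). □

*Proof of Theorem 1.* (i) Proposition 1 gives boundedness, $r^k\to0$, and $F(w^k)=F^*+\Gamma(w^k)-\langle y^*,r^k\rangle\to F^*$. Since $F$ is closed, all limit points of $\{w^k\}$ lie in $S$. The assertion on the means follows from Proposition 2 and $\hat y^k-y^k\to0$.

(ii) Under Assumption Q, Proposition 2 gives $\|PY_k\|\le L\sqrt k$ for some $L$. By (12) and the Cauchy–Schwarz inequality, for every $i$,

$$\limsup_N\frac1N\sum_{k=1}^N\|P\eta^k\|^2\le\theta\lambda L\limsup_N\frac1{\sqrt N}\sum_{k=1}^N\|r^k\|\le\theta\lambda L\Big(\sum_{k>i}\|r^k\|^2\Big)^{1/2}.$$

The left side is therefore zero. Since $(I-P)\eta^k\to0$, inequality (13) gives $\eta^k\to0$.

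Suppose instead that $\overline C$ is a polyhedron, and let $S_0=\{w\in S\mid1+\|w\|\le\varrho\}$. On $S_0$ the affine functions $\Phi_k$ are nonnegative by (8), and their series converges by (11). Convergence at the points of an affine basis chosen in $S_0$ implies uniform convergence on this bounded set. Hence

$$\epsilon_i=\sup_{w\in S_0}\sum_{k>i}\Phi_k(w)\longrightarrow0 .$$

Fix $i$, and consider any subsequence along which $w^N$ converges, say to $\bar w\in S_0$. Near $\bar w$, the polyhedron $\overline C\times\mathbb R^m$ coincides with a cone with vertex $\bar w$; compare Pauwels (2023, Lemma 4). Along the subsequence we can therefore write

$$w^N=(1-t_N)\bar w+t_Nu^N,\qquad 0\le t_N\to0,$$

with $u^N$ in a fixed polytope contained in $\overline C\times\mathbb R^m$. Inequality (11) at the vertices of this polytope bounds $\Phi_{i,N}(u^N)$ from above, independently of $N$. Since $\Phi_{i,N}$ is affine, $\Phi_{i,N}(w^N)\le\epsilon_i+o(1)$ along the subsequence. The subsequence was arbitrary, so Lemma 3 applies.

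The remaining assertions of (ii) follow from (i).

(iii) Let $w',w''$ be limit points of $\{w^k\}$. They lie in $S$, so $V_k(w')-V_k(w'')$ converges by Proposition 1. By $(B_3)$, the limit is nonpositive along a subsequence tending to $w'$, and nonnegative along one tending to $w''$. It is therefore zero, and $V_k(w'')\to0$ along the first subsequence. By $(B_1)$ and the positive definiteness of $M$, we get $w'=w''$.

Thus $w^k\to w^\infty\in S$, and $V_k(w^\infty)\to0$ by $(B_3)$. By Proposition 1, $K_k$ has a limit $K_\infty$. From (11) and $(B_2')$,

$$\limsup_N\Phi_{i,N}(w^N)\le V_i(w^\infty)+K_i-K_\infty+\delta_i .$$

The right side tends to zero as $i\to\infty$, and Lemma 3 completes the proof. □

*Proof of Theorem 2.* We use Alexandrov's theorem: a proper convex function has a second-order expansion at almost every interior point of its domain (Rockafellar and Wets, 1998, Theorem 13.51). Recall also that the boundary of a convex set is null.

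(i) Fix $v\in C$. For $\nu\in\mathbb N$ let $W_\nu=\{w\in\mathcal W\mid\|w\|\le\nu,\ H(x,v)\le\nu\}$. These sets are $H$-bounded and cover $\mathcal W$. For each nonempty one, define

$$\chi_\nu(y)=\sup_{w\in W_\nu}\{-F(w)-\langle y,Ax+Bz\rangle\}.$$

This is a finite convex function that does not depend on $b$. Let $\mathcal N$ be the set of $b$ such that, for some $\nu$, the function $\chi_\nu+\langle\cdot,b\rangle$ has a minimizer $y^*$ without quadratic growth. Here quadratic growth means that, near $y^*$, the function exceeds its minimum by at least a positive multiple of $\|y-y^*\|^2$.

We show that $\mathcal N$ is null. If $y^*$ is a minimizer, then $y^*\in\partial\chi_\nu^*(-b)$, and the minimum is $-\chi_\nu^*(-b)$. Outside a null set of $b$, Alexandrov's theorem then provides $L>0$ with

$$\chi_\nu^*(-b+a)\le\chi_\nu^*(-b)+\langle y^*,a\rangle+\tfrac L2\|a\|^2\quad\text{for small }a .$$

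Fenchel's inequality with $a=(y-y^*)/L$ gives, for $y$ near $y^*$,

$$\chi_\nu(y)+\langle y,b\rangle\ge-\chi_\nu^*(-b)+\tfrac1{2L}\|y-y^*\|^2 .$$

There are countably many $\nu$, so $\mathcal N$ is null.

Now let $b\notin\mathcal N$ satisfy Assumption A, and choose $\nu$ such that $W_\nu$ contains a solution. Then

$$-\chi_\nu(y)-\langle y,b\rangle=\inf_{w\in W_\nu}\ell(w,y)\le F^*,$$

with equality on $\mathcal Y$. Every multiplier thus minimizes $\chi_\nu+\langle\cdot,b\rangle$ with quadratic growth. Hence the convex set $\mathcal Y$ is a singleton and Assumption Q holds. Theorem 1(ii) gives the convergence.

(ii) Let $\mathcal N_1$ be the set of $(b,c)$ such that $b$ belongs to the set $\mathcal N$ associated with $F+\langle c,\cdot\rangle$. Its sections at fixed $c$ are null by (i).

Let $\mathcal N_2$ be the set of $(b,c)$ such that $(P_{b,c})$ has two distinct solutions in $\mathcal W$. For a feasible $b$, the solution set is the subdifferential at $-c$ of a convex function, namely the conjugate of $F$ plus the indicator of the feasible set. So the sections of $\mathcal N_2$ at fixed $b$ are null.

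Both sets are projections of Borel sets, and hence Lebesgue measurable. For $\mathcal N_1$, this follows from the joint continuity of $\chi_\nu$ in $(y,c)$. For $\mathcal N_2$, it follows because the optimal value is Borel in $(b,c)$: it is the infimum over $\nu$ of the lower semicontinuous values obtained by adding the constraint $\|w\|\le\nu$.

By Fubini's theorem, $\mathcal N_1\cup\mathcal N_2$ is null. Outside this set, Theorem 1(ii) applies with a unique saddle point. □

## 4 A counterexample

We now show that growth of order $2+\epsilon$ is not enough, even if it holds for all $\epsilon>0$.

**Theorem 3** *There are an instance of $(P)$ and a kernel $h$ with the following properties.*

*(i) The dimensions are $n=17$, $m=1$, $p=3$. We have $B=0$, $b=0$ and $g(z)=z^2/2$, and $f$ is a linear function plus the indicator of a polyhedral cone.*

*(ii) The set $C$ is bounded, $h$ is continuous and strictly convex on $\overline C$, and $d=H=2D_h$ is a compatible pair satisfying $(B_1)$ and $(B_2')$.*

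*(iii) Assumption A holds, the origin is the only saddle point, and $F^*=0$. For every $\epsilon>0$ we have $q(y)\le-\|y\|^{2+\epsilon}$ near $0$.*

*(iv) From a suitable starting point, the exact method with $\lambda=\theta=1$ gives $w^k\to0$, while $\{y^k\}$ has three linearly independent limit points.*

In this instance $q$ is also the infimum of $\ell$ over the $H$-bounded set $(\overline C\cap\operatorname{dom}f)\times\{0\}$. So the exponent in Assumption Q is optimal. The example also shows that the null sets in Theorem 2 can be nonempty, and that $(B_3)$ cannot be deleted from Theorem 1(iii).

We prescribe the multipliers first, then the primal iterates, and finally interpolate a kernel. Auxiliary notation in this section is independent of section 3.

### 4.1 The multipliers

For $j\ge10$ put

$$R_j=2^{j^2},\qquad N_j=2^{-j}R_j,\qquad T_j=N_jR_j .$$

These scales satisfy

$$T_J=2^{J-5}R_{J+1}R_{J-2}\ge32R_{J+1}R_{J-2}\qquad(J\ge12).\tag{14}$$

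Let $\mathbf e_j$ run cyclically through the standard basis of $\mathbb R^3$. Define

$$\sigma_{10}=1,\qquad\sigma_j'=(1-2^{1-j})\sigma_j,\qquad\sigma_{j+1}=\sigma_j'\Big(\frac{R_j-1}{R_j+1}\Big)^{1/2}.$$

Since $\sigma_{j+1}/\sigma_j\ge1-2^{1-j}-R_j^{-1}$, the numbers $\sigma_j$ decrease to a limit $\sigma_\infty\ge1/2$.

Starting from $y^0=\mathbf e_{10}$, we prescribe the increments $v^k=y^k-y^{k-1}$ and set $Y_k=\sum_{i=1}^ky^i$. One may think of $Y_k$, $y^k$ and $v^k$ as the position, velocity and acceleration of a particle.

The steps $k\ge1$ are grouped into consecutive *phases* $j=10,11,\dots$. Phase $j$ starts from $y=\sigma_j\mathbf e_j$ and consists of the following *pieces*, on each of which $v^k$ is constant.

1. First comes a *flight*, meaning a piece with $v^k=0$, of $2R_j$ steps.
2. Next come $2N_j$ *bounces*, with a flight of $R_j$ steps between consecutive ones. Bounce $i$ has $2(R_j-i)+1$ steps, with $v^k=(-1)^i\sigma_j\mathbf e_j/R_j$. During it, $y^k$ runs through the multiples $-(R_j-i),\dots,R_j-i$ of this vector. The last bounce ends at $y=\sigma_j'\mathbf e_j$.
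3. Last comes a *turn* of $R_j$ steps, with $v^k=(\sigma_{j+1}\mathbf e_{j+1}-\sigma_j'\mathbf e_j)/R_j$.

Each bounce has between $R_j$ and $2R_j$ steps. Phase $j$ therefore has at least $T_j$ steps before its turn, and at most $8T_j$ steps in all.

We describe the coordinate $X_k=\langle Y_k,\mathbf e_j\rangle$, measured from its value at the start of phase $j$. It has the same value $\pi_i$ before and after bounce $i$, where

$$\pi_1=2\sigma_jR_j,\qquad\pi_{i+1}=\pi_i+(-1)^i\sigma_j(R_j-i).$$

Consequently:

- **(a)** We have $\pi_2<\pi_4<\dots<\pi_{2N_j}<\pi_{2N_j-1}<\dots<\pi_3<\pi_1$. During bounce $i$, the value $X_k$ is within $\sigma_jR_j/2$ of $\pi_i$. It is at least $\pi_i$ for odd $i$ and at most $\pi_i$ for even $i$.
- **(b)** The turn increases $X_k$ monotonically by $\sigma_j'(R_j-1)/2$, so $X_k$ stays in $[\pi_{2N_j},\pi_{2N_j-1}]$. Afterwards $X_k$ is constant until the turn of phase $j+2$ begins.
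- **(c)** Throughout phase $j$ we have $0\le X_k\le5R_j/2$.

In particular, $Y_k$ stays within $3R_j$ of its position at the start of the phase. Put $t_k=R_j^{-2}$ for $k$ in phase $j$. For such $k$,

$$\|y^k\|\le1,\qquad\|v^k\|\le2/R_j,\qquad\|Y_k\|\le4R_j,\qquad kt_k\le\sum_{i\ge1}t_i\le1.\tag{15}$$

Let $U_k=-\sum_{i=1}^k\langle y^i,v^i\rangle$. Each complete piece contributes zero to this sum. This is clear for flights and bounces. For turns it follows from the definition of $\sigma_{j+1}$ and the identity

$$2\langle y^i,v^i\rangle=\|y^i\|^2-\|y^{i-1}\|^2+\|v^i\|^2 .$$

Within a piece $\langle y^i,v^i\rangle$ is nondecreasing, so $U_k\ge0$. The same identity gives $U_k\le1/2$.

**Lemma 4** *For $1\le l\le k$,*

$$\Sigma(l,k):=\sum_{i=l+1}^k\big(t_i-t_l+\langle y^i,v^i-v^l\rangle\big)\le0 .$$

*Proof.* Terms in the same piece as $l$ vanish, so we may assume that $l$ ends its piece. Then $U_l=0$ and

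$$\Sigma(l,k)=\sum_{i=l+1}^k(t_i-t_l)-U_k-\langle Y_k-Y_l,v^l\rangle .\tag{16}$$

The first two terms are nonpositive, which settles the case of a flight. Let $l$ belong to phase $j$.

Suppose first that $k$ precedes the turn of phase $j+2$, and that $l$ ends a bounce. If $k$ lies in a later bounce of the same phase and parity, the terms of that bounce vanish. We may then replace $k$ by the step preceding that bounce. After this reduction, (a) and (b) give $\langle Y_k-Y_l,v^l\rangle\ge0$.

If instead $l$ ends the turn of phase $j$, with $k$ in the same range, then $\langle Y_k-Y_l,\mathbf e_j\rangle=0$ by (b). Also $\langle Y_k-Y_l,\mathbf e_{j+1}\rangle\ge0$, by (b) and (c) for phase $j+1$. Again $\langle Y_k-Y_l,v^l\rangle\ge0$.

For the remaining $k$, let $J\ge j+2$ be the last phase whose turn begins at or before step $k$. Then $k$ is in phase $J$ or $J+1$. The sum in (16) includes at least $T_J$ steps of phase $J$, each contributing at most $-t_l/2$. By (15) and (14),

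$$\Sigma(l,k)\le-\frac{T_J}{2R_j^2}+\frac{16R_{J+1}}{R_j}\le0 .\qquad\square$$

### 4.2 The primal iterates

There are four kinds of step: flight, odd bounce, even bounce and turn. The *label* of a step consists of its kind and its phase modulo 3, so there are twelve labels. Index the coordinates of $\mathbb R^{12}$ by the labels. For a step $l$ in phase $j(l)$, let $\zeta^l\in\mathbb R^{12}$ be $R_{j(l)}^{-1}$ times the basis vector of its label. Steps with the same label and phase have the same $(t_l,\zeta^l,v^l)$.

By (15), we can define

$$L_k=10-\sum_{i=1}^kt_i+U_k\in[9,11],\qquad c_l=L_l+lt_l+\langle Y_l,v^l\rangle\in[1,20].$$

Let $\alpha^k\in\mathbb R^{12}$ have the coordinates

$$\alpha_a^k=\max\big(\{0\}\cup\{R_{j(i)}c_i\mid i\le k+1,\ i\text{ has label }a\}\big).$$

Write points of $\mathbb R^{17}$ as $x=(s,t,\zeta,v)\in\mathbb R\times\mathbb R\times\mathbb R^{12}\times\mathbb R^3$, and put

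$$\tau(x)=s+t,\qquad Ax=v,\qquad f(x)=\begin{cases}\tau(x)&\text{if }\zeta\ge0,\\+\infty&\text{otherwise.}\end{cases}$$

Finally, set

$$s_k=k^{-5/4},\qquad x^k=(s_k,t_k,\zeta^k,v^k),\qquad u^k=(-k,-k,\alpha^k,-Y_k).$$

The vector $u^k$ will be the gradient of the kernel at $x^k$.

**Lemma 5** *We have $x^k\to0$ and $u^k=-k\nabla\tau+o(k)$, and $\langle u^k,x^k\rangle$ is bounded. Moreover,*

$$\langle u^k,x^l-x^k\rangle\le-k(s_l-s_k)\qquad(k,l\ge1),\tag{17}$$

$$u^{k-1}-u^k-A^ty^k\in\partial f(x^k)\qquad(k\ge2).\tag{18}$$

*Proof.* Clearly $x^k\to0$. If step $k+1$ is in phase $J+1$, with $J\ge12$, then $k\ge T_J$ and $\|\alpha^k\|+\|Y_k\|=O(R_{J+1})$. This is $o(k)$ by (14).

Both (17) and the boundedness of $\langle u^k,x^k\rangle$ follow from the claim that

$$Z(k,l):=-kt_l+\langle\alpha^k,\zeta^l\rangle-\langle Y_k,v^l\rangle\le L_k,\quad\text{with equality for }l=k .$$

To prove it, observe that

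$$-kt_i+c_i-\langle Y_k,v^i\rangle-L_k\le0\qquad(i\le k+1).\tag{19}$$

Indeed, the left side equals $\Sigma(i,k)$ for $i\le k$, and equals zero for $i=k+1$. Let $j=j(l)$. Let $j'$ be the last phase containing a step $i\le k+1$ with the label of $l$, if there is one. There are three cases.

- *$j'=j$.* Since $20R_{j-3}<R_j$, the maximum defining the relevant coordinate of $\alpha^k$ is attained at a step $i$ of phase $j$. Then (19) gives $Z(k,l)\le L_k$. This case includes $l=k$, where $\langle\alpha^k,\zeta^k\rangle\ge c_k$ gives the reverse inequality.
- *$j'<j$, or $j'$ does not exist.* Then $l>k+1$, so $\|Y_k\|\le4R_j$. Also $\langle\alpha^k,\zeta^l\rangle\le1$, since this quantity is either zero or at most $20R_{j-3}/R_j$. Thus $Z(k,l)\le1+8\le L_k$.
- *$j'>j$.* Then step $k+1$ lies in a phase $J+1\ge j+3$, and $k\ge T_J$. By (14), $Z(k,l)\le-T_J/R_j^2+28R_{J+1}/R_j\le0$.

This proves the claim.

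The vector in (18) is $(1,1,\alpha^{k-1}-\alpha^k,0)$, and $\alpha^{k-1}\le\alpha^k$. It remains to check that $\langle\alpha^k-\alpha^{k-1},\zeta^k\rangle=0$. Only the coordinate labelled by step $k+1$ can change. If steps $k$ and $k+1$ have different labels, we are done. Otherwise they have the same phase and the same $t$ and $v$, and the definition of $L_k$ gives $c_{k+1}=c_k$. In that case $\alpha^k=\alpha^{k-1}$. □

### 4.3 The kernel

**Lemma 6** *There are a bounded open convex set $C$ containing all the $x^k$, and a continuous strictly convex function $h$ on $\overline C$, with the following properties:*

- *$\tau>0$ on $\overline C\setminus\{0\}$;*
- *$h$ is continuously differentiable on $C$, and $\nabla h(x^k)=u^k$ for all $k$;*
- *when $h$ is extended by $+\infty$, we have $\operatorname{dom}\partial h=C$.*

*Proof.* Let $\omega(s)=-25s^{2/5}$ for $s\ge0$, and let $\omega_k$ be its tangent line at $s_k$:

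$$\omega_k(s)=-25k^{-1/2}-10k^{3/4}(s-s_k).$$

The function $\omega$ is strictly convex, each $s_k$ is isolated among the $s_l$, and $\{x^l\}$ is bounded. We can therefore choose $\varepsilon_k\in(0,1/k]$ with

$$\varepsilon_k(2+\|x^l-x^k\|^2)\le\omega(s_l)-\omega_k(s_l)\quad\text{for all }l\ne k .$$

Define the strictly convex quadratics

$$\begin{aligned}\varphi_k(x)&=\omega(s_k)+10k^{-1/4}\langle u^k,x-x^k\rangle+\varepsilon_k\|x-x^k\|^2,\\ \psi_k(x)&=2\omega_k(\tau(x))+\|x\|^2-2\varepsilon_k .\end{aligned}$$

They satisfy

$$\varphi_k(x^l)\le\omega(s_l)-2\varepsilon_k\quad(l\neq k),\qquad\psi_k(x^l)\le\omega(s_l)-2\varepsilon_k\quad(\text{all }l).\tag{20}$$

The first inequality follows from (17). For the second, use $\omega_k\le\omega$, the monotonicity of $\omega$, and $\|x^l\|^2\le6\tau(x^l)\le-\omega(\tau(x^l))$.

We form a smoothed maximum of these quadratics:

$$\Theta(x,\rho)=\sum_{k\ge1}\left[\Big(1+\frac{\varphi_k(x)-\rho}{\varepsilon_k}\Big)_+^2+\Big(1+\frac{\psi_k(x)-\rho}{\varepsilon_k}\Big)_+^2\right],\qquad G(x)=\inf\{\rho\mid\Theta(x,\rho)\le1\}.$$

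The function $\Theta$ is closed, convex, and nonincreasing in $\rho$. Thus $\{\Theta\le1\}$ is the epigraph of $G$. Hence $G$ is closed and convex, and it majorizes every $\varphi_k$ and $\psi_k$.

Let $\Omega=\{\tau>0\}$. By Lemma 5, uniformly on bounded sets,

$$\varphi_k=-10k^{3/4}(\tau+o(1)),\qquad\psi_k=-20k^{3/4}(\tau+o(1)).$$

So the sum defining $\Theta$ is locally finite on $\Omega\times\mathbb R$. On this set $\Theta$ is $C^1$, and $\partial_\rho\Theta<0$ wherever $\Theta>0$. For $x\in\Omega$, the number $G(x)$ is therefore the unique root of $\Theta(x,\cdot)=1$. By the implicit function theorem, $G$ is $C^1$ on $\Omega$.

At the midpoint of two distinct points of the graph of $G$ over $\Omega$, each squared term of $\Theta$ is at most the average of its two endpoint values. The inequality is strict if the term is positive at the midpoint. Thus $\Theta<1$ there, and $G$ is strictly convex on $\Omega$. By (20) and local finiteness, $G=\varphi_k$ near $x^k$.

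If $\tau(x)\le0$, then $G(x)\ge\psi_k(x)\ge\|x\|^2-30k^{-1/2}-2\varepsilon_k$ for every $k$. So $G(x)\ge\|x\|^2$ outside $\Omega$.

Put $C=\{G<0\}$. This is an open convex subset of $\Omega$ containing all the $x^k$, and it is bounded because $G\ge\psi_1$. Closedness of $G$ gives $G\le0$ on $\overline C$. Hence $G=0$ on $\overline C\setminus C$ and $\overline C\subset\Omega\cup\{0\}$. Lower semicontinuity now implies that $G$ is continuous on $\overline C$. It is also strictly convex there, because every nondegenerate open segment in $\overline C$ lies in $\Omega$.

Define $h=-\sqrt{-G}$ on $\overline C$. This function is continuous, strictly convex, and $C^1$ on $C$, with

$$\nabla h(x^k)=\frac{10k^{-1/4}u^k}{2\sqrt{25k^{-1/2}}}=u^k .$$

At a boundary point $x$ we have $h(x)=0$, while $h(x+\rho(x^1-x))\le-\sqrt{\rho\,|G(x^1)|}$ for $0<\rho<1$. Hence $\partial h(x)=\emptyset$. □

*Proof of Theorem 3.* Take $f,A,C,h$ as above and $g,B,b$ as in (i).

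By Lemma 6, $d=2D_h$ is a proximal distance. The three-point identity

$$\langle x-u,\nabla h(u)-\nabla h(v)\rangle=D_h(x,v)-D_h(x,u)-D_h(u,v)$$

gives (5) for $H=d$, even in the stronger form of Alvarez et al. with $\kappa=1$. Level boundedness holds because $C$ is bounded, and $(B_2')$ holds because $h$ is continuous. Condition $(B_1)$ follows from

$$D_h(u,v)\ge h(u)+h(v)-2h\big(\tfrac{u+v}2\big),$$

since $h$ is continuous and strictly convex on a compact set. This proves (ii).

By (18) and $y^k=y^{k-1}+Ax^k$, the sequence $(x^k,0,y^k)_{k\ge1}$ satisfies (1)–(3) with $\lambda=\theta=1$ and no errors. The subproblems are strictly convex, so this is the sequence that the exact method generates from $(x^1,0,y^1)$. We have $x^k\to0$, and $y^k$ takes each of the values $\sigma_j\mathbf e_j$, $j>10$. Since $\sigma_j\to\sigma_\infty>0$, this proves (iv).

The origin belongs to $\overline C$, and $\tau>0$ elsewhere on $\overline C$. So $w=0$ is the unique solution, $F^*=0$, and $0\in\mathcal Y$. Since $x^1\in\operatorname{dom}f\cap C$, Assumption A holds.

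It remains to prove the growth estimate. The final steps $k$ of the last two bounces of phase $j$ satisfy $k\ge T_j$. Hence $s_k\le T_j^{-5/4}\le R_j^{-2}$. Testing the dual function at the two corresponding points $(x^k,0)$ gives

$$q(y)\le\frac2{R_j^2}-\frac{|\langle y,\mathbf e_j\rangle|}{2R_j}\qquad(j\ge10).$$

For small $y\ne0$, take the least $j$ with $|\langle y,\mathbf e_j\rangle|\ge\|y\|/2$ and $R_j\ge16/\|y\|$. Then $q(y)\le-\|y\|/(8R_j)$, and minimality gives $R_{j-3}<16/\|y\|$. As $y\to0$ we have $j\to\infty$ and $\log R_j/\log R_{j-3}\to1$. Thus, for every $\epsilon>0$, we have $q(y)\le-\|y\|^{2+\epsilon}$ near $0$. In particular the convex set $\mathcal Y$ equals $\{0\}$, which proves (iii). □

## 5 Concluding remarks

Under Assumption A, the boundary conditions of Alvarez, López and Ruiz can be discarded for almost all data $(b,c)$. They cannot be discarded for all data. For general compatible pairs, two is the largest order of localized dual growth that guarantees convergence of the multipliers.

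Three limitations remain. First, without boundary conditions we prove convergence of the primal sequence only when the primal solution is unique. Second, Definition 2 requires $H$ to be finite on $\overline C\times C$, which excludes the Burg entropy. Third, the counterexample uses three constraints and a purpose-built kernel. We do not know whether the multipliers always converge when $p\le2$, or when the kernel is the matrix entropy.
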